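\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem*{remark}{Remark}
\newcommand{\F}{\mathcal F}
\newcommand{\T}{\mathcal T}
\newcommand{\W}{\mathcal W}
\newcommand{\E}{\mathrm E}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Gl}{\underline G}
\newcommand{\Gu}{\overline G}
\allowdisplaybreaks

\title{Safe age replacement under geometric processes:\\ Optimal decisions without selecting a baseline}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Replacement times under a geometric process (GP) are usually computed from complete failure records and a selected parametric baseline. In operation, the replacements censor the record, and the selected baseline may be wrong. This paper constructs a policy that overcomes both difficulties. The geometric ratio is unknown, and the baseline hazard is only assumed to be concave on a log--log plot. With probability at least $1-\gamma$, the policy runs $O(\log(1/\gamma))$ cycles to failure and plans every other replacement no later than the true one-cycle optimum. At each baseline, its distance from the optimum has the smallest order that such a safe policy can achieve. Over $n$ cycles with $\gamma=1/n$, we determine the optimal regret with its exact constant. The regret has order $(\log n)^2$ for Weibull baselines and $n^{1/5}(\log n)^{4/5}$ for gamma, lognormal and log-logistic baselines, and the one policy attains all these constants. In the Weibull case, no safe policy does better to first order even if it is told that the baseline is Weibull. By contrast, safe learning is impossible if only an increasing failure rate is assumed.
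\end{abstract}

\section{Introduction}

The operating periods of a repairable system often shorten or lengthen from one cycle to the next. The geometric process (GP) of \citet{Lam1988} describes this drift by a single ratio acting on a baseline lifetime distribution, and it underlies a large maintenance literature \citep{Lam2007}. When the replacement age is revised after every cycle, a natural target is the age that minimizes the expected cost rate of the coming cycle \citep{Ansell1984,Coolen2007}. That target depends on the ratio and the baseline, and both must be learned from the system itself.

\citet{Wu2026} asked how the resulting uncertainty should enter cycle-by-cycle decisions. They derived generalized confidence intervals under exponential, gamma and Weibull baselines, gave an asymptotic justification, and proposed a test for choosing among these families. Three obstacles separate this analysis from a guarantee for an operating policy. The intervals presuppose the chosen family, although the families are hard to tell apart. The theory concerns complete lifetimes, whereas an operator who follows the recommendation sees nothing beyond the planned age. Finally, coverage at one sample size does not control a whole sequence of decisions, or their cost.

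Learning from self-censored lifetimes has mostly been studied for identically distributed cycles. \citet{Fox1967} and \citet{Drent2020} analyzed Bayesian policies in parametric families. \citet{Bather1977} and \citet{Frees1985} constructed nonparametric policies whose long-run cost converges to the optimum, with no restriction on exceeding the optimal age. \citet{Coolen2007} combined the one-cycle criterion with nonparametric predictive inference. Recent work treats regret for block replacement over finitely many intervals \citep{Ganesaraman2026}, plug-in rules for condition-based maintenance \citep{Moradi2026}, and estimation under failure-rate restrictions from inspection data \citep{Chan2026}. The requirement that a learner stay on one side of an unknown target is familiar from dose finding \citep{Eichhorn1973} and safe bandit problems \citep{Wang2021}. There the constrained response is observed directly, up to noise. Here the constraint is on a hazard rate, the target drifts, and each decision determines which lifetimes can be seen.

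We replace the choice of a family by a shape restriction that the usual families share: the log hazard is concave in log time. Weibull laws are the straight lines of this class, so Weibull extrapolation from younger ages can only overstate the hazard. A policy can therefore move toward the optimum without passing it. Our method builds on confidence bands under shape restrictions \citep{Hengartner1995,Dumbgen2003}, on the function-by-function benchmarks of \citet{Cai2013}, and on confidence sequences \citep{Darling1967}. The shape-restricted results concern data whose design does not depend on the bounds. In the present problem, a bound that is too cautious removes the data needed to improve it.

This paper makes three contributions. First, it gives a lower confidence bound for the optimal replacement time that holds for all cycles at once, for every ratio and every baseline in the class, under arbitrary censoring. Second, it shows that replacing at this bound is optimal in order at each individual baseline, including the dependence on the confidence level and an iterated-logarithm factor. Third, it determines the exact asymptotic regret of safe replacement for the standard families and shows that this one policy attains it. At a Weibull baseline the lower bound holds even for policies that know the family, so baseline uncertainty has no first-order cost. To our knowledge, these results are new even for renewal processes.

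Section~\ref{sec:model} sets out the model, and Section~\ref{sec:policy} constructs the policy. Section~\ref{sec:rate} treats general baselines, and Section~\ref{sec:exact} gives the exact constants. Section~\ref{sec:ifr} explains why monotonicity of the hazard is not enough, and Section~\ref{sec:conclusion} concludes. All proofs are in the Supplementary Material.

\section{GP model and decision metrics}\label{sec:model}

Let $X_i$ be the lifetime in cycle $i$ in the absence of preventive replacement. Under a GP with ratio $a>0$ and baseline $F$, the variables $a^{i-1}X_i$ are independent and identically distributed (i.i.d.) with distribution $F$. Write $F_i$, $R_i$ and $h_i$ for the distribution, reliability and hazard functions of $X_i$. The variables $Z_i=\log(a^{i-1}X_i)$ have distribution function $G$, survival function $S$, density $p$ and hazard
\[
\lambda(z)=e^zh_1(e^z)=e^{\psi(z)} .
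\]
With corrective and preventive costs $C_f>C_p>0$, the one-cycle cost rate and its derivative are
\[
C_i(\tau)=C_f\int_0^\tau\frac{dF_i(x)}x+\frac{C_p}\tau R_i(\tau),\qquad
C_i'(\tau)=\frac{C_pR_i(\tau)}{\tau^2}\Bigl\{\frac{\tau h_i(\tau)}\kappa-1\Bigr\},\qquad
\kappa=\frac{C_p}{C_f-C_p}.
\]

Let $\F$ be the class of baselines for which $\psi$ is finite and concave on $\mathbb R$ and $\sup\lambda>\kappa$. The last condition says that preventive replacement is worthwhile. Since $\int_0^\infty\lambda=\infty$, a concave $\psi$ is nondecreasing, and $\lambda(z^\star)=\kappa$ has a unique solution. The optimal replacement time is
\[
\tau_i^\star=a^{1-i}e^{z^\star}.
\]
The following lemma, proved in Section~\ref{S:lemmas}, identifies the standard members of $\F$.

\begin{lemma}\label{lem:class}
The function $\psi$ is affine for Weibull baselines, including the exponential. It is smooth with $\psi''<0$ for gamma baselines with shape greater than one, for lognormal baselines, and for log-logistic baselines with shape greater than $\kappa$. All these baselines belong to $\F$.
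\end{lemma}

The gamma laws left out have an infinite one-cycle cost rate.

A \emph{policy} chooses $\tau_i\in(0,\infty]$ from the earlier observations, possibly with independent randomization. It then observes $T_i=\min(X_i,\tau_i)$ and $\Delta_i=I(X_i\le\tau_i)$. A cycle with $\tau_i=\infty$ is run to failure and is called a \emph{trial cycle}. Let $V_n$ be the number of trial cycles among the first $n$.

\begin{definition}
A policy is \emph{$\gamma$-safe} over a class of baselines if, for every $a>0$ and every baseline in the class,
\[
\Pr(\tau_i^\star<\tau_i<\infty\text{ for some }i\ge1)\le\gamma .
\]
\end{definition}

We take $0<\gamma\le1/8$ throughout. Some trial cycles are unavoidable, because no time scale is known at the start. They are exempt from the safety requirement, but their full cost is charged. The \emph{deficit} in cycle $i$ is $d_i=\log(\tau_i^\star/\tau_i)$, and the scale-free excess cost and the regret are
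\begin{equation}\label{eq:excess}
e_i=\frac{\tau_i^\star}{C_p}\int_{\tau_i^\star}^{\tau_i}C_i'(\tau)\,d\tau
=\int_0^{d_i}e^xS(z^\star-x)\Bigl\{1-\frac{\lambda(z^\star-x)}\kappa\Bigr\}dx,\qquad \Reg_n=\sum_{i=1}^ne_i .
\end{equation}
When $C_i$ is finite, $e_i$ equals $C_i(\tau_i)/C_i(\tau_i^\star)-1$ times a factor that does not depend on $i$. Every $e_i$ is nonnegative, and a trial cycle costs a fixed amount in $(0,1/\kappa]$.

The difficulty of a baseline depends on how far it bends away from a Weibull law just below the optimum. For $x\ge0$, put
\begin{equation}\label{eq:omega}
\phi(x)=\psi(z^\star)-\psi(z^\star-x),\qquad b(x)=x\phi'(x)-\phi(x),\qquad
\omega_F(\eps)=\inf_{0<x\le1}\Bigl\{b(x)+\frac{\eps}{\sqrt x}\Bigr\},
\end{equation}
where $\phi'$ is the right derivative of the convex function $\phi$. The nondecreasing function $b$ is the error of Weibull extrapolation over a distance $x$, and $\eps/\sqrt x$ is the sampling error on a window of that length. For $0<m\le M$ and $M\ge1$, let $\F(m,M)$ consist of those $F\in\F$ with $m\le\phi'\le M$ on $[0,8/m]$. Each $F\in\F$ lies in some such class. Neither $m$ nor $M$ is supplied to the policy.

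\section{Safe replacement under an unknown baseline}\label{sec:policy}

\subsection{A confidence sequence for the optimal replacement time}

A \emph{schedule} is a sequence $t=(t_i)_{i\ge1}$ that is affine in $i$. The true schedule is $t_i^\star=\log\tau_i^\star$. A candidate $t$ is assessed through its residuals $W_i=\log T_i-t_i$. For a set $I$ of cycles, the empirical distribution of the uncensored residuals lies between
\[
\Gl_I(y)=\frac{\#\{i\in I:W_i\le y,\ \Delta_i=1\}}{|I|}\qquad\text{and}\qquad
\Gu_I(y)=\frac{\#\{i\in I:W_i\le y\}}{|I|}.
\]
For $k\ge1$ and $N=2^k$, define
\[
\ell_k=\log\frac{10(k+1)^3}{\gamma},\qquad \eps_k=\Bigl(\frac{\ell_k}N\Bigr)^{1/2},\qquad \W_k=\{1,2^{-1},\dots,2^{-k}\}.
\]
Let $I_{k,l}=\{(l-1)N+1,\dots,lN\}$ be the $l$th group of $N$ cycles, and call $B_k=I_{k,2}$ the $k$th block. A schedule is subjected to the following checks for every $k$.

\begin{itemize}
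\item[(C1)] \emph{No remaining trend.} If $B'$ and $B''$ are the first and second halves of $B_k$, in either order, then $\Gl_{B'}(y)\le\Gu_{B''}(y)+2\eps_k$ for all $y$.
\item[(C2)] \emph{Survival beyond the optimum.} For all $y\ge0$, $1-\Gu_{B_k}(y)\le e^{-\kappa y}+\eps_k$.
\item[(C3)] \emph{Life tables.} There is one check for each $J\ge2$ and $w\in\W_k$. It uses the groups $I_{k,2},\dots,I_{k,J}$ and the windows $E_j=(-(j+1)w,-jw]$, $j=1,\dots,J$. It is passed automatically if a censored cycle in these groups has $W_i\le-w$. Otherwise, let $n_{lj}$ count the cycles of $I_{k,l}$ with $W_i>-(j+1)w$, and let $\hat p_{lj}$ be the fraction of them with $W_i\in E_j$. The check is passed if some concave $\tilde\psi:\mathbb R\to\mathbb R$ with $\tilde\psi(0)=\log\kappa$ satisfies
\begin{equation}\label{eq:dev}
\sum_{l=2}^J\sum_{j=1}^Jn_{lj}\,\kl\bigl(\hat p_{lj},1-e^{-\tilde A_j}\bigr)\le\frac J{J-1}\bigl\{\ell_k+J^2\log(2J)\bigr\},\qquad \tilde A_j=\int_{E_j}e^{\tilde\psi}.
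\end{equation}
Here $\kl$ is the Bernoulli Kullback--Leibler divergence, and cells with $n_{lj}=0$ contribute zero.
\end{itemize}

Let $\T_n$ be the set of schedules that pass all checks involving only the first $n$ cycles. These finitely many checks depend on $t$ through finitely many linear inequalities, so $\T_n$ is a finite union of polygonal regions in the plane. The sets $\T_n$ decrease with $n$, and the lower confidence bound is
\[
L_i=\exp\Bigl(\inf_{t\in\T_{i-1}}t_i\Bigr).
\]

Check (C3) looks only at ages below the candidate optimum. The next lemma shows why such data can refute a schedule that is too early. It reduces the whole concave class to a comparison with a Weibull hazard, and it is proved in Section~\ref{S:lemmas}.

\begin{lemma}\label{lem:weibull}
For $\sigma\in\mathbb R$, let $A_j^\sigma=\kappa\int_{jw}^{(j+1)w}e^{-\sigma x}dx$, and let $\bar x_j$ be the mean of the density proportional to $e^{-\sigma x}$ on $[jw,(j+1)w]$. Suppose that $\sum_jq_j=1$ and $\sum_jq_j\bar x_j=0$, and that for some $j_0$ we have $q_j\ge0$ for $j\le j_0$ and $q_j\le0$ for $j>j_0$. Then every concave $\tilde\psi$ with $\tilde\psi(0)=\log\kappa$ satisfies
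\[
\sum_{j=1}^Jq_j\log(\tilde A_j/A_j^\sigma)\ge0 .
\]
\end{lemma}

\subsection{The replacement policy}

Acting on a very low bound would suppress the failures needed to learn the ratio. We therefore act only when the data also certify that the bound is not far too low. At the end of $B_k$, put $\underline t_i=\inf_{t\in\T_{2N}}t_i$. The block $B_{k+1}$ is \emph{released} if $\T_{2N}$ is nonempty and, for every $t\in\T_{2N}$, there are $w\in\W_k$ and a real $y\le\min_{i\in B_{k+1}}(\underline t_i-t_i)$ such that
\begin{equation}\label{eq:release}
\Gl_{B_k}(y)-\Gl_{B_k}(y-w)-2\eps_k\ge\frac{\kappa w}2\bigl\{1-\Gl_{B_k}(y-w)+\eps_k\bigr\}.
\end{equation}
The \emph{proposed policy} sets $\tau_i=L_i$ in released blocks and $\tau_i=\infty$ in all other cycles. Its only inputs are $\kappa$ and $\gamma$. Its finite-sample validity is stated next and proved in Section~\ref{S:valid}.

\begin{theorem}\label{thm:valid}
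For every $a>0$ and $F\in\F$ there is an event of probability at least $1-\gamma/2$, determined by the lifetimes alone, on which the following hold.
\begin{enumerate}
\item Under any right censoring, informative or not, $L_i\le\tau_i^\star$ for all $i$.
\item Under the proposed policy, $\kappa/2\le\tau_ih_i(\tau_i)\le\kappa$ whenever $\tau_i<\infty$.
\end{enumerate}
In particular, the proposed policy is $\gamma$-safe over $\F$.
\end{theorem}

\section{Optimality at each baseline}\label{sec:rate}

The next theorem describes the policy when it runs on the data that it has censored itself. The proof is in Section~\ref{S:upper}.

\begin{theorem}\label{thm:upper}
There is a constant $K$, depending only on $(m,M,\kappa)$, such that for all $a>0$ and $F\in\F(m,M)$ the following holds with probability at least $1-\gamma$. For every $n\ge K\log(1/\gamma)$, cycle $n$ is not a trial cycle, and
\[
0\le d_n\le K\,\omega_F\Biggl(\sqrt{\frac{\log\log n+\log(1/\gamma)}n}\Biggr).
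\]
\end{theorem}

For a Weibull baseline, $\omega_F(\eps)=\eps$. For the other baselines of Lemma~\ref{lem:class}, $b(x)$ has order $x^2$ and $\omega_F(\eps)$ has order $\eps^{4/5}$. Since $b(x)\le Mx$ near zero, $\omega_F(\eps)=O(\eps^{2/3})$ uniformly over $\F(m,M)$, with no further smoothness.

Both terms under the square root are necessary, and this is so at every baseline. The following lower bound is proved in Section~\ref{S:lower}.

\begin{theorem}\label{thm:lower}
There is $c>0$, depending only on $(m,M,\kappa)$, such that the following hold for all $a>0$, all $F\in\F(m,M)$ and every policy that is $\gamma$-safe over $\F$, even one that knows $a$.
\begin{enumerate}
\item For every $n\ge\log(1/\gamma)$,
\[
\Pr\Bigl\{V_n\le n^{2/3},\ \tau_n<\infty,\ d_n<c\,\omega_F\bigl(\sqrt{\log(1/\gamma)/n}\bigr)\Bigr\}\le\frac12 .
\]
\item With $V_\infty=\lim_nV_n$,
\[
\Pr\Biggl\{V_\infty<\infty,\ \limsup_{n\to\infty}\frac{d_n}{\omega_F\bigl(\sqrt{\log\log n/n}\bigr)}<c\Biggr\}\le\gamma .
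\]
\end{enumerate}
\end{theorem}

The competing policy may be tailored to the very baseline at which it is evaluated. Tailoring, and knowledge of the ratio, can therefore improve on Theorem~\ref{thm:upper} by at most a constant factor.

\section{Exact constants for the Weibull and other baselines}\label{sec:exact}

We consider two cases, which together cover Lemma~\ref{lem:class}. In both, $F\in\F$, $m=\psi'(z^\star)$, $S^\star=S(z^\star)$ and $p^\star=\kappa S^\star$.

\begin{itemize}
\item[(W)] The baseline is Weibull with shape $m$, so that $S^\star=e^{-\kappa/m}$. Put
\[
\mu_j=\int_0^\infty x^j\kappa\exp\Bigl(-mx-\frac\kappa me^{-mx}\Bigr)dx,\qquad
\sigma_{\mathrm W}^2=\frac{\mu_2}{\mu_0\mu_2-\mu_1^2}+\frac3{\mu_0}.
\]
\item[(S)] The function $\psi$ is twice continuously differentiable near $z^\star$, and $\chi=-\psi''(z^\star)>0$.
\end{itemize}

\subsection{The next-cycle decision}

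Define
\[
\rho_n=\frac{\sigma_{\mathrm W}}m\Bigl\{\frac{2\log(1/\gamma)}n\Bigr\}^{1/2}\ \text{ in case (W)},\qquad
\rho_n=\frac{\chi^{1/5}}{4m}\Bigl\{\frac{240\log(1/\gamma)}{p^\star n}\Bigr\}^{2/5}\ \text{ in case (S)}.
\]
The next theorem identifies $\rho_n$ as the smallest safe deficit. The proof is in Section~\ref{S:exact}.

\begin{theorem}\label{thm:exact}
Assume \textup{(W)} or \textup{(S)}. Let $n\to\infty$ and $\gamma\to0$ with $\log\log n=o(\log(1/\gamma))$ and $\log(1/\gamma)=O(n^{1/2})$.
\begin{enumerate}
\item The proposed policy satisfies $d_n/\rho_n\xrightarrow{P}1$.
\item Any sequence of policies that are $\gamma$-safe over $\F$ satisfies, for each $\delta\in(0,1)$,
\[
\Pr\bigl\{V_n\le n^{2/3},\ \tau_n<\infty,\ d_n<(1-\delta)\rho_n\bigr\}\to0 .
\]
In case \textup{(W)}, it suffices that the policies be $\gamma$-safe over the Weibull family.
\end{enumerate}
\end{theorem}

\subsection{Cost over a finite horizon}

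Consider a horizon of $n$ cycles with $\gamma=1/n$, and put
\[
\Reg_n^\star=\frac{S^\star\sigma_{\mathrm W}^2}m(\log n)^2\ \text{ in case (W)},\qquad
\Reg_n^\star=\frac{5S^\star\chi^{2/5}}{32m}\Bigl(\frac{240}{p^\star}\Bigr)^{4/5}n^{1/5}(\log n)^{4/5}\ \text{ in case (S)}.
\]
The following result, proved in Section~\ref{S:regret}, places no limit on the number of trial cycles that a competitor may use.

\begin{theorem}\label{thm:regret}
Assume \textup{(W)} or \textup{(S)}, and let $\gamma=1/n$.
\begin{enumerate}
\item The proposed policy satisfies $\Reg_n/\Reg_n^\star\xrightarrow{P}1$.
\item Any sequence of policies that are $1/n$-safe over $\F$ satisfies $\Pr\{\Reg_n<(1-\delta)\Reg_n^\star\}\to0$ for each $\delta>0$. In case \textup{(W)}, it suffices that the policies be $1/n$-safe over the Weibull family.
\end{enumerate}
\end{theorem}

\begin{remark}
An operator who correctly commits to the Weibull family gains nothing to first order, and gives up the guarantee for the other baselines. The unknown ratio does have a cost in case (W), namely the term $3/\mu_0$ in $\sigma_{\mathrm W}^2$. As $\kappa/m\to0$, the coefficient of $(\log n)^2$ is asymptotic to $5/\kappa$, and three fifths of it comes from that term. The law of $(d_i)$ under the proposed policy does not depend on $a$, so the results also cover ratios that tend to one as the horizon grows.
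\end{remark}

\section{The role of the shape restriction}\label{sec:ifr}

The customary nonparametric assumption in maintenance is an increasing failure rate. Under it, $\tau_i^\star=\inf\{\tau:\tau h_i(\tau)\ge\kappa\}$. This assumption allows the hazard to jump just beyond the ages observed so far, and safe learning then fails. The proof is in Section~\ref{S:ifr}.

\begin{theorem}\label{thm:ifr}
Suppose a policy is $\gamma$-safe over all baselines with nondecreasing hazard. Then, for every $a>0$ and every $F\in\F$ with nondecreasing hazard,
\[
\Pr\Bigl\{V_\infty<\infty,\ \liminf_{n\to\infty}d_n\le0\Bigr\}\le\gamma .
\]
\end{theorem}

With probability at least $1-\gamma$, such a policy either runs infinitely many cycles to failure or incurs linear regret.

\section{Conclusion}\label{sec:conclusion}

For safe one-cycle replacement under a GP, the baseline need not be selected. One shape restriction gives a finite-sample guarantee that covers all decisions at once and survives the censoring they cause. The resulting policy has the optimal order at every baseline and the optimal constant at the standard families.

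The limits of these results should be noted. Validity holds at every sample size, but the thresholds are conservative. On a record as short as the 27 failures studied by \citet{Wu2026}, no block would be released, so parametric methods remain necessary there. We have not studied efficient computation of the life-table checks, upper confidence bounds for $\tau_i^\star$, or the long-run cost criterion.

\clearpage
\setcounter{section}{0}
\setcounter{equation}{0}
\setcounter{lemma}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}

\begin{center}{\Large\bf Supplementary Material}\end{center}

Subtracting $t_i^\star$ from $\log X_i$, from $\log\tau_i$ and from every schedule leaves all residuals unchanged. From Section~\ref{S:valid} on we therefore take $a=1$ and $z^\star=0$. Then $\log X_i=Z_i$, the true schedule is zero, and $\zeta_i:=\log\tau_i=-d_i$.

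In Sections~\ref{S:upper} and~\ref{S:lower}, the positive constants $K$, $c$ and those in $O(\cdot)$ depend only on $(m,M,\kappa)$ unless stated otherwise, and may change from line to line. For $F\in\F(m,M)$ we have $\lambda(-x)\le\kappa e^{-mx}$ for all $x\ge0$. Hence
\begin{equation}\label{eq:facts}
\int_{-\infty}^0\lambda\le\frac\kappa m,\qquad p\le\kappa\ \text{ on }(-\infty,0],\qquad p\ge p_0:=\kappa e^{-(8M+\kappa)/m}\ \text{ on }[-8/m,0],
\end{equation}
and $\log p$ is $(M+\kappa)$-Lipschitz on $[-8/m,0]$. By \eqref{eq:omega}, $\omega_F(\eps)\ge\eps$, and $\theta\omega_F(\eps)\le\omega_F(\theta\eps)\le\omega_F(\eps)$ for $0<\theta\le1$.

We use the inequalities of Hoeffding and Bernstein and three other standard facts. The Dvoretzky--Kiefer--Wolfowitz (DKW) inequality states that the empirical distribution function of $n$ i.i.d.\ variables is uniformly within $x$ of the true one except with probability $2e^{-2nx^2}$ \citep{Massart1990}. A binomial proportion $\hat p$ with parameters $(n,\pi)$ obeys the Chernoff bound $\Pr\{n\,\kl(\hat p,\pi)>x\}\le2e^{-x}$. Finally, $\kl(\pi,\pi')\ge(\sqrt\pi-\sqrt{\pi'})^2$.

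\section{Proofs of Lemmas~\ref{lem:class} and~\ref{lem:weibull}}\label{S:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:class}]
A scale parameter only translates $\psi$, so we set it to one. The Weibull law has $\lambda(z)=me^{mz}$, and the log-logistic law has $\lambda(z)=\alpha/(1+e^{-\alpha z})$. For the gamma and lognormal laws, respectively,
\[
\frac1{\lambda(z)}=e^{-z}\int_0^\infty(1+ue^{-z})^{\alpha-1}e^{-u}\,du,\qquad
\frac1{\lambda(z)}=\sigma\int_0^\infty e^{-uz/\sigma-u^2/2}\,du .
\]
The second derivative of $\log\int e^{r(z,u)}du$ is the mean of $\partial_z^2r$ plus the variance of $\partial_zr$, under the density proportional to $e^{r(z,\cdot)}$. In the gamma case with $\alpha>1$ the mean is positive. In the lognormal case the mean is zero and the variance is positive. Thus $\psi''<0$, and in both cases $\lambda(z)\to\infty$ as $z\to\infty$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:weibull}]
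The function $f(x)=\tilde\psi(-x)-\log\kappa+\sigma x$ is concave with $f(0)=0$. Put $x^\circ=(j_0+1)w$ and $\theta=f(x^\circ)/x^\circ$. Then $f(x)\ge\theta x$ on $[0,x^\circ]$ and $f(x)\le\theta x$ for $x\ge x^\circ$. Let $U$ have density proportional to $e^{-\sigma u}$ on $[0,w]$, so that $\tilde A_j/A_j^\sigma=\E e^{f(jw+U)}$ and $\bar x_j=jw+\E U$. The signs of the $q_j$, the identity $\sum_jq_j=1$ and Jensen's inequality give
\[
\sum_jq_j\log\frac{\tilde A_j}{A_j^\sigma}\ge\theta\sum_jq_j\,jw+\log\E e^{\theta U}\ge\theta\sum_jq_j\bar x_j=0 .\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:valid}}\label{S:valid}

Let $\mathcal E$ be the event that the uncensored variables $Z_i$ have the following two properties for every $k$. On each half of $B_k$, their empirical distribution function is uniformly within $\eps_k$ of $G$. For every $J\ge2$ and $w\in\W_k$, their life table satisfies \eqref{eq:dev} with $\tilde\psi=\psi$.

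By the DKW inequality, the first property fails with probability at most $4e^{-\ell_k}$. For the second, reveal the cells group by group, and within a group from the youngest window to the oldest. Given the earlier cells, the number of failures in cell $(l,j)$ is binomial with parameters $n_{lj}$ and $1-\exp(-\int_{E_j}\lambda)$. By the Chernoff bound, the corresponding term $Y$ in \eqref{eq:dev} satisfies, conditionally,
\[
\E e^{\theta Y}\le1+\frac{2\theta}{1-\theta}\le2J,\qquad\theta=1-\frac1J .
\]
There are $J(J-1)$ cells. By Markov's inequality, \eqref{eq:dev} fails with probability at most $(2J)^{-J}e^{-\ell_k}$. Summing over $J$, $w$ and $k$ gives
\[
\Pr(\mathcal E^c)\le\sum_{k\ge1}3(k+1)e^{-\ell_k}=\frac{3\gamma}{10}\sum_{k\ge1}(k+1)^{-2}<\frac\gamma2 .
\]

On $\mathcal E$, the true schedule passes (C1), because $\Gl$ and $\Gu$ bracket the uncensored empirical distribution. It passes (C2), because $S(y)\le e^{-\kappa y}$ for $y\ge0$. If a check (C3) is not passed automatically, its table coincides with the uncensored table, so it is passed as well. Hence the true schedule lies in every $\T_n$, whatever the censoring. This proves part~1.

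Suppose $B_{k+1}$ is released, and apply \eqref{eq:release} to the true schedule. On $\mathcal E$, its left side is at most $G(y)-G(y-w)\le w\lambda(y)S(y-w)$. Its right side is at least $\kappa wS(y-w)/2$. Thus $\lambda(y)\ge\kappa/2$. Since $y\le\underline t_i\le\zeta_i\le0$ on $B_{k+1}$, part~2 follows. \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{S:upper}

We first control the empirical process uniformly over nearby schedules. We then show what one block of censored data achieves, and finally follow the feedback from block to block.

\subsection{Uniform control of the counts}

Let $I$ be a set of $N$ cycles, let $|x_i|\le1/2$ be fixed numbers, and put
\[
R(v,y)=\frac1N\sum_{i\in I}\bigl\{I(Z_i+vx_i\le y)-G(y-vx_i)\bigr\}.
\]

\begin{lemma}\label{lem:emp}
Fix $K_0,y_0>0$. There are $K$ and $\eps_0$, depending only on $(K_0,y_0,\kappa)$, such that for $\eps\le\eps_0$ and $1\le u\le K_0N\eps^2$, each of the following holds with probability at least $1-e^{-u}$.
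\begin{itemize}
\item[(a)] $|R(v,y)-R(0,y)|\le\eps^{4/3}$ for all $|v|\le K_0\eps$ and $-y_0\le y\le-K_0\eps$.
\item[(b)] For a given $x\ge\eps^{2/3}$, $|R(0,y)-R(0,0)|\le K(xu/N)^{1/2}$ for all $-x\le y\le0$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Enlarge the range of $y$ by $3\eps^2$ at each end and take a grid of mesh $\eps^2$ in both variables. For small $\eps$, all arguments of $G$ remain negative, so the density there is at most $\kappa$. Consider the $O(\eps^{-3})$ differences $R(v',y')-R(0,y'')$ at grid values with $|y'-y''|\le6\eps^2$. Each averages $N$ independent, centered, bounded variables of variance $O(\eps)$. By Bernstein's inequality and a union bound, all are $O(\eps^{3/2}\log(1/\eps))$ with probability at least $1-e^{-u}$.

Given $(v,y)$, choose grid values with $|v'-v|\le\eps^2$ and $\eps^2\le\pm(y_\pm-y)\le3\eps^2$. Monotonicity of the indicators gives
\[
R(v',y_-)-R(0,y_+)-O(\eps^2)\le R(v,y)-R(0,y)\le R(v',y_+)-R(0,y_-)+O(\eps^2).
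\]
This proves (a) for small $\eps$.

(b) Let $n'$ be the number of $Z_i$ in $(-x,0]$. Its mean is at most $\kappa Nx$, and $u\le K_0Nx$. By Bernstein's inequality, $|n'-\E n'|\le K(Nxu)^{1/2}$, and hence $n'\le KNx$, except with probability $e^{-u}/2$. Given $n'$, the DKW inequality shows that the counts in all intervals $(y,0]\subset(-x,0]$ are within $K(n'u)^{1/2}$ of their conditional means, except with probability $e^{-u}/2$. Adding the two errors proves (b).
\end{proof}

Fix $k$, and write $N=2^k$, $\eps=\eps_k$ and $x_i=\{i-(3N+1)/2\}/N$. Then $|x_i|<1/2$ on $B_k$, the mean of $|x_i|$ on either half is $1/4$, and $0<x_i<3$ on $B_{k+1}$. Parametrize schedules by
\[
t_i=-s-vx_i,\qquad\text{so that}\qquad W_i=\min(Z_i,\zeta_i)+s+vx_i .
\]
Let $v_0=K_0\eps$, where $K_0\ge17/p_0$ is a large constant. The constant $\eps_0<1$ will be reduced finitely many times. In particular, we assume $v_0\le1/m$ when $\eps\le\eps_0$.

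Let $\mathcal E'$ be the event that the following hold for every $k$ with $\eps_k\le\eps_0$.
\begin{itemize}
\item On each half of $B_k$, the fraction of cycles with $Z_i\le-2/m+v_0|x_i|$ is at least its mean minus $\eps$.
\item Lemma~\ref{lem:emp}(a) holds on $B_k$ with $y_0=8/m$ and $u=\ell_k$.
\item Lemma~\ref{lem:emp}(b) holds on $B_k$ for every power of two $x\in[\eps^{2/3},16/m]$, with $u$ equal to $\ell_k$ plus the logarithm of the number of such $x$.
\end{itemize}
Since $\eps^2\ge2^{-k}$, there are $O(k+1)$ such $x$, so $u\le K_0\ell_k$ when $K_0$ is large. Hoeffding's inequality and Lemma~\ref{lem:emp} give $\Pr(\mathcal E'^c)\le\sum_k4e^{-\ell_k}<\gamma/2$.

The rest of the proof is deterministic and takes place on $\mathcal E\cap\mathcal E'$. On this event,
\begin{equation}\label{eq:osc}
|R(v,y)|\le2\eps,\qquad |R(v,y)-R(v,y')|\le K\eps\sqrt x,
\end{equation}
whenever $|v|\le v_0$, $\eps^{2/3}\le x\le8/m$ and $y,y'\in[-x,-v_0]$.

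\subsection{The information in one block}

\begin{lemma}\label{lem:block}
Suppose $\eps\le\eps_0$, $0\le D\le1/m$ and $\zeta_i\ge-D$ on $B_k$. Then every $t\in\T_{2N}$ has $|v|<v_0$ and $s<4/m$. If moreover $s\ge0$, and $w$ is a power of two with
\[
\eps^{2/3}\le w\le1,\qquad s+w\ge D+v_0,\qquad s+3w\le7/m,
\]
then
\begin{equation}\label{eq:key}
ms\le3\min\{b(s+3w),\,3Mw\}+K_1\eps\frac{\sqrt{s+w}}w .
\end{equation}
\end{lemma}

\begin{proof}
Put $y=s-2/m$ and suppose $v\ge v_0$. In the first half $B'$, every cycle with $Z_i\le-2/m+v_0|x_i|$ is an observed failure with $W_i\le y$. Therefore
\[
\Gl_{B'}(y)\ge G(-2/m)+p_0v_0/4-\eps>G(-2/m)+3\eps .
\]
In the second half $B''$, $W_i\le y$ forces $Z_i\le-2/m$, so $\Gu_{B''}(y)\le G(-2/m)+\eps$. This contradicts (C1). The case $v\le-v_0$ is symmetric.

Now let $|v|<v_0$ and $s\ge4/m$. Every cycle with $Z_i>0$ has $W_i>y\ge2/m$, so $1-\Gu_{B_k}(y)\ge e^{-\kappa/m}-\eps$. For small $\eps$ this exceeds $e^{-2\kappa/m}+\eps$, contrary to (C2).

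For \eqref{eq:key}, put $\eta=\eps\sqrt{s+w}/w$, so that $\eta\ge\eps/\sqrt w\ge\eps$. As $ms<4$, by enlarging $K_1$ we may assume that $\eta$ is below any prescribed constant. A censored cycle has $W_i>-D+s-v_0\ge-w$. Hence the check (C3) with $J=2$ and $w\in\W_k$ is not automatic, and its counts are those of the variables $Z_i+s+vx_i$. For $j=1,2$, let
\[
A_j=\kappa\int_{jw}^{(j+1)w}e^{-\phi(s+x)}dx,\qquad\text{so that}\qquad cw\le A_j\le\kappa/m .
\]
By \eqref{eq:facts}, \eqref{eq:osc} and the Lipschitz property of $\log p$, the count in $E_j$ is $N\Pr(Z_1+s\in E_j)\{1+O(\eta)\}$. Likewise, $n_{2j}=NS(-s-(j+1)w)\{1+O(\eta)\}\ge cN$. Thus $\hat p_{2j}=(1-e^{-A_j})\{1+O(\eta)\}$.

The right side of \eqref{eq:dev} is $O(N\eps^2)$. Therefore the square roots of $\hat p_{2j}$ and $1-e^{-\tilde A_j}$ differ by $O(\eps)$, and it follows that $\log(\tilde A_j/A_j)=O(\eta)$.

Let $\sigma=\phi'(s+3w)$ and $\beta=\phi(s)+3w\sigma-\phi(s+3w)$. Convexity gives
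\[
\phi(s)+\sigma x-\beta\le\phi(s+x)\le\phi(s)+\sigma x,\qquad0\le x\le3w .
\]
Hence $\phi(s)+\log(A_j/A_j^\sigma)\in[0,\beta]$. Also $\beta\le3Mw$, and $\beta\le b(s+3w)$ because $\phi(s)\le s\sigma$. Apply Lemma~\ref{lem:weibull} with $q_1=\bar x_2/w\in(2,3)$ and $q_2=-\bar x_1/w\in(-2,-1)$. It gives $0\le O(\eta)-\phi(s)+3\beta$. Since $\phi(s)\ge ms$, \eqref{eq:key} follows.
\end{proof}

\begin{lemma}\label{lem:progress}
Let $\theta=m/(18M)$ and $r=1/(1+\theta/8)$. There is a constant $K_2$ with the following property. If the hypotheses of Lemma~\ref{lem:block} hold and $D\ge K_2\eps^{2/3}$, then every $t\in\T_{2N}$ has $s\le D$, and $t_i\ge-rD$ on $B_{k+1}$. If in addition
\begin{equation}\label{eq:fast}
D\le1/2\qquad\text{and}\qquad b(7D)\le mD/24,
\end{equation}
then $t_i\ge-D/2$ on $B_{k+1}$.
\end{lemma}

\begin{proof}
By taking $K_2$ large, we can make $v_0/D$ and $\eps/D^{3/2}$ smaller than any prescribed constant.

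Suppose $s\ge D/(1+\theta/4)$, and choose a power of two $w\in(\theta s/2,\theta s]$. Since $s<4/m$, we have $w\le1$ and $s+3w\le5/m$. Also $w\ge\eps^{2/3}$ and $s+w\ge D+\theta D/8\ge D+v_0$. Then \eqref{eq:key} gives $ms\le ms/2+K\eps/\sqrt s$, which is false for large $K_2$. Hence $s<D/(1+\theta/4)$, and $t_i\ge-s-3v_0\ge-rD$ on $B_{k+1}$.

Under \eqref{eq:fast}, suppose $D/4\le s\le D$, and choose a power of two $w\in[D,2D)$. Then $s+3w\le7D$, and \eqref{eq:key} gives $mD/4\le mD/8+K\eps/\sqrt D$. This is again false. Hence $s<D/4$ and $t_i\ge-D/2$ on $B_{k+1}$.
\end{proof}

\subsection{The feedback between blocks}

\emph{Step 1: a cube-root bound.} Put $\delta_k=K_2\eps_k^{2/3}$, and reduce $\eps_0$ so that $K_2\eps_0^{2/3}\le1/m$. The definition of $\ell_k$ gives $1/2\le\eps_{k+1}^2/\eps_k^2\le2/3$. Since $r>0.99$, we obtain $\delta_k/2\le\delta_{k+1}\le r\delta_k$. Let $k_0$ be the first $k$ with $\eps_k\le\eps_0$. As $\eps_1>1$, we have $\eps_{k_0}\ge\eps_0/2$.

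Set $D_{k_0}=1/m$. Call $k\ge k_0$ \emph{fast} if $D_k$ satisfies \eqref{eq:fast} and \emph{slow} otherwise, and define
\[
D_{k+1}=\max(\delta_{k+1},D_k/2)\ \text{ for fast }k,\qquad D_{k+1}=\max(\delta_{k+1},rD_k)\ \text{ for slow }k .
\]
Then $D_k\ge\delta_k$ and $D_{k+1}\le rD_k$. By part~2 of Theorem~\ref{thm:valid}, $\zeta_i\ge-(\log2)/m$ in every cycle. Moreover, $\zeta_i\ge\underline t_i$ on $B_{k+1}$, whether or not that block is released. Lemma~\ref{lem:progress} and induction now show that $\zeta_i\ge-D_k$ on $B_k$ for all $k\ge k_0$.

We bound the number of slow indices by the total change in slope, much as in the analysis of Newton's method for concave functions \citep{Radzik1992}. Only $O(1)$ indices have $D_k>1/2$. The intervals $(7D_k,7D_k/r]$ are disjoint and lie in $(0,8/m]$. If $b(7D_k)>mD_k/24$, then
\[
\int_{7D_k}^{7D_k/r}\frac{b(x)}{x^2}\,dx\ge\frac{m(1-r)}{168},\qquad\text{whereas}\qquad
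\int_0^{8/m}\frac{b(x)}{x^2}\,dx=\Bigl[\frac{\phi(x)}x\Bigr]_{0+}^{8/m}\le M .
\]
So there are $O(1)$ slow indices. The ratio $D_k/\delta_k$ is $O(1)$ at $k_0$. It does not increase at a fast index, and it at most doubles at a slow one. Therefore
\begin{equation}\label{eq:cube}
D_k\le K\eps_k^{2/3},\qquad k\ge k_0 .
\end{equation}

\emph{Step 2: the local modulus.} Fix $k\ge k_0$ and $t\in\T_{2N}$, so that $s\le D_k$. Truncating a near-minimizer in \eqref{eq:omega} at $1/m$ gives $x\le\min(1,1/m)$ with $b(x)+\eps/\sqrt x\le K\omega_F(\eps)$.

If $x\le16D_k$, then \eqref{eq:cube} gives $\eps/\sqrt x\ge c\eps^{2/3}$, and hence $s\le D_k\le K\omega_F(\eps)$. If $x>16D_k$ and $s\ge0$, choose a power of two $w\in(x/8,x/4]$. Then $s+w\ge2D_k\ge D_k+v_0$ and $s+3w\le x$, so \eqref{eq:key} gives $ms\le3b(x)+K\eps/\sqrt x$. In all cases $s\le K\omega_F(\eps)$. Since $v_0\le K\omega_F(\eps)$, every $t\in\T_{2N}$ satisfies
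\begin{equation}\label{eq:local}
t_i\ge-K\omega_F(\eps_k)\ \text{ on }B_{k+1},\qquad |t_2-t_1|\le K\eps_k/N .
\end{equation}

\emph{Step 3: release.} Let $w$ be the power of two with $1/4<(2M+\kappa)w\le1/2$. Take $\eps_k$ small enough that $w\in\W_k$ and $D_k+3v_0\le w$. For $t\in\T_{2N}$, put $y=s-w$. On $B_{k+1}$ we have $\underline t_i-t_i\ge-D_k+s-3v_0\ge y$, so $y$ is admissible in \eqref{eq:release}.

Every cycle of $B_k$ with $Z_i+vx_i\le-w$ is an observed failure. Hence $\Gl_{B_k}(y)=G(-w)+O(\eps)$ and $\Gl_{B_k}(y-w)=G(-2w)+O(\eps)$. Furthermore,
\[
G(-w)-G(-2w)\ge\kappa w\,e^{-(2M+\kappa)w}S(-2w)\ge0.6\,\kappa wS(-2w).
\]
Thus \eqref{eq:release} holds as soon as $\eps_k$ is below a constant. The set $\T_{2N}$ contains the true schedule, so $B_{k+1}$ is released.

All the smallness conditions on $\eps_k$ hold when $2^k\ge K\log(1/\gamma)$. For $n\in B_{k+1}$ we have $\eps_k^2\le K\{\log\log n+\log(1/\gamma)\}/n$. The theorem now follows from \eqref{eq:local} and Theorem~\ref{thm:valid}. \qed

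\section{Proof of Theorem~\ref{thm:lower}}\label{S:lower}

\subsection{Change of measure}\label{S:change}

Consider an alternative GP in which $\log X_i$ has hazard $\lambda e^{f_i}$, and put $g_i=e^{f_i}-1$. Dropping the index, a cycle censored at $\zeta$ has likelihood ratio
\[
\Lambda=\exp\Bigl\{I(Z\le\zeta)f(Z)-\int_{-\infty}^{\min(Z,\zeta)}g\lambda\Bigr\}.
\]
Under the true model,
\begin{equation}\label{eq:moments}
\E(-\log\Lambda)=\int_{-\infty}^\zeta(g-f)p,\qquad \E(\log\Lambda)^2\le\int_{-\infty}^\zeta(2f^2+8g^2)p .
\end{equation}
The identity follows from Fubini's theorem. For the inequality, put $Y(z)=\int_{-\infty}^{\min(z,\zeta)}|g|\lambda$. Then $\E Y(Z)^2=2\int_{-\infty}^\zeta Y|g|p$, and the Cauchy--Schwarz inequality, after truncation if necessary, gives $\E Y(Z)^2\le4\int_{-\infty}^\zeta g^2p$.

Fix a budget $\bar V$. Let $\nu$ be the first cycle for which the policy proposes either $0<\zeta_i<\infty$ or a trial cycle in excess of $\bar V$. Let $\mathcal L_n$ be the product of the likelihood ratios of the cycles $i\le n$ with $i<\nu$. At most $\bar V$ of these are trial cycles, and the others have $\zeta_i\le0$.

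Let $\mathcal A_n$ be the event that, for some $i\le\min(n,\nu)$, the policy proposes a finite age above the optimum of the alternative. This event is determined by the cycles entering $\mathcal L_n$ and by the randomization. If the policy is safe at the alternative, then
\begin{equation}\label{eq:safe}
\E\{\mathcal L_nI(\mathcal A_n)\}\le\gamma .
\end{equation}
Suppose the optimal log age of the alternative in cycle $n$ is $-s<0$. Then
\begin{equation}\label{eq:incl}
\{V_n\le\bar V,\ \tau_n<\infty,\ d_n<s\}\subset\mathcal A_n\cup\{0<\zeta_i<\infty\text{ for some }i\}.
\end{equation}
If the optimal log age of the alternative is negative in every cycle, the left side is contained in $\mathcal A_n$ alone, since a first overshoot of the true optimum is also an overshoot of the alternative one.

\subsection{The alternatives}

Write $\|g\|^2=\int_{-\infty}^0g^2\lambda$.

\begin{lemma}\label{lem:alt}
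For $F\in\F(m,M)$ and $0<\eps\le1$, there is a baseline in $\F$ with hazard $\lambda(1+g)$ on the log scale such that $0\le g\le K\eps^{2/3}$, $\|g\|\le K\eps$, and its optimal log age is at most $-c\,\omega_F(\eps)$.
\end{lemma}

\begin{proof}
Let $x_0=\min(1,1/m)$. If $b(x_0)\le\eps/\sqrt{x_0}$, then $\omega_F(\eps)\le K\eps$. The function $\psi+\eps$ lowers the optimal log age by at least $\eps/M$ and has the required properties.

Otherwise, let $x$ be the infimum of the points $x'$ with $b(x')\ge\eps/\sqrt{x'}$, and put $\beta=\eps/\sqrt x$. Then $0<x\le x_0$ and $b(x-)\le\beta\le b(x)\le Mx$. Hence $\omega_F(\eps)\le2\beta$ and $\beta\le M^{1/3}\eps^{2/3}$. There is a subgradient $\sigma$ of $\phi$ at $x$ with $\sigma x-\phi(x)=\beta$.

Let $\hat\psi$ equal $\psi$ on $(-\infty,-x]$ and the tangent line $\log\kappa+\beta+\sigma z$ on $[-x,\infty)$. The function $\min(\hat\psi,\psi+\beta)$ is concave, lies between $\psi$ and $\psi+\beta$, and equals $\hat\psi$ on $(-\infty,0]$. It crosses $\log\kappa$ at $-\beta/\sigma\le-\beta/M$. Finally, $\|g\|^2\le\kappa x(e^\beta-1)^2\le K\eps^2$.
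\end{proof}

These alternatives keep the ratio unchanged, so knowledge of $a$ does not affect what follows.

\subsection{Completion of the proof}

\emph{Part 1.} Apply Lemma~\ref{lem:alt} with $\eps=\theta\{\log(1/\gamma)/n\}^{1/2}$, and take $\bar V=n^{2/3}$. Since $g-f\le g^2/2$ for $g\ge0$, \eqref{eq:moments} gives
\[
\E(-\log\mathcal L_n)\le Kn\eps^2+Kn^{2/3}\eps^{4/3}\le\tfrac16\log(1/\gamma)
\]
for a small constant $\theta$. By \eqref{eq:safe} and the data-processing inequality, the left side is at least $\Pr(\mathcal A_n)\log(1/\gamma)-\log2$. As $\gamma\le1/8$, we obtain $\Pr(\mathcal A_n)\le1/6+1/3$. Part~1 follows from the sentence after \eqref{eq:incl}.

\emph{Part 2.} The iterated logarithm in sequential testing goes back to \citet{Farrell1964}. Here it is obtained by a second-moment argument over alternatives at widely separated scales.

Fix a finite $\bar V$. Let $n_k=2^{k^2}$, and let $g^{(k)}$ be given by Lemma~\ref{lem:alt} with $\eps=\theta(\log\log n_k/n_k)^{1/2}$. For a small constant $\theta$ and all $k\ge2$, we have $n_k\|g^{(k)}\|^2\le\frac12\log k$. Write $\mathcal L^{(k)}$ and $\mathcal A^{(k)}$ for the corresponding $\mathcal L_{n_k}$ and $\mathcal A_{n_k}$.

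For two perturbations $g,g'\ge0$, the product $\Lambda\Lambda'$ equals the likelihood ratio for the hazard $\lambda(1+g)(1+g')$ multiplied by $\exp\int_{-\infty}^{\min(Z,\zeta)}gg'\lambda$. If $\zeta\le0$, its expectation is therefore at most $\exp(\|g\|\|g'\|)$. Under the larger hazard, $\int_{-\infty}^Z\lambda$ is stochastically smaller than a standard exponential variable. So in a trial cycle the expectation is at most $(1-\sup gg')^{-1}$, provided $\sup gg'<1$. Successive conditioning gives, for $k\le l$ and as $k\to\infty$,
\[
\E\,\mathcal L^{(k)}\mathcal L^{(l)}\le\{1+o(1)\}\exp\bigl(n_k\|g^{(k)}\|\,\|g^{(l)}\|\bigr).
\]
For $j<k=l\le2j$ the right side is $O(\sqrt j)$. For $j<k<l\le2j$ the exponent is at most $2^{-j}\log(2j)$. Since each $\mathcal L^{(k)}$ has mean one, the average $j^{-1}\sum_{k=j+1}^{2j}\mathcal L^{(k)}$ tends to one in $L^2$.

Let $\mathcal A=\bigcap_{k>j_0}\mathcal A^{(k)}$. By \eqref{eq:safe}, the integral of this average over $\mathcal A$ is at most $\gamma$ for every $j\ge j_0$. Thus $\Pr(\mathcal A)\le\gamma$. Letting $j_0\to\infty$ shows that the probability that $\mathcal A^{(k)}$ occurs for all large $k$ is at most $\gamma$. For a suitable $c$, independent of $\bar V$, this event contains the event of part~2 intersected with $\{V_\infty\le\bar V\}$. Letting $\bar V\to\infty$ completes the proof. \qed

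\section{Proof of Theorem~\ref{thm:exact}}\label{S:exact}

Constants may now depend on $F$. Put $\eps=\{2\log(1/\gamma)/n\}^{1/2}$, so that $\omega_F(\eps)$ has the order of $\rho_n$.

In case (W), let $\Pi$ be the measure $p(-x)\,dx\,du$ on $(0,\infty)\times(0,1)$, and put
\[
Q(x,u)=\frac{\mu_2-\mu_1x}{\mu_0\mu_2-\mu_1^2}+\frac{6(u-1/2)}{\mu_0}.
\]
Then $\int Qf\,d\Pi=f(0,1)$ for every affine function $f$. In particular, $\int Q^2d\Pi=Q(0,1)=\sigma_{\mathrm W}^2$.

In case (S), define $H$ by $H^5=120\eps^2/(p^\star\chi^2)$, so that $\rho_n=\chi H^2/(4m)$. We use the kernel $P(u)=6(1-u)(1-2u)$ on $[0,1]$, a one-sided version of the kernel found by \citet{Dumbgen2003} for convex regression. It satisfies
\begin{equation}\label{eq:kernel}
\int P=1,\qquad\int uP=0,\qquad\int u^2P=-\frac1{10},\qquad\int P^2=\frac{24}5 .
\end{equation}

\subsection{The lower bound}

Put $\eps'=(1-\delta/2)\eps$ and $\bar V=n^{2/3}$. We construct an alternative whose optimal log age in cycle $n$ is below $-(1-\delta)\rho_n$ for large $n$, and for which
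\begin{equation}\label{eq:budget}
\sum_{i\le n}\int_{-\infty}^0f_i^2p=\{1+o(1)\}n\eps'^2,\qquad \bar V\max_{i\le n}\int_{-\infty}^\infty f_i^2p=o(n\eps^2).
\end{equation}

In case (W), take $f_i(z)=(\eps'/\sigma_{\mathrm W})Q(-z,i/n)$. The function $\psi+f_i$ is affine in $(z,i)$, so the alternative is a Weibull GP, with shape $m+O(\eps)$. Its optimal log age in cycle $n$ is $-\eps'\sigma_{\mathrm W}/\{m+O(\eps)\}$. Relation \eqref{eq:budget} follows from $\int Q^2d\Pi=\sigma_{\mathrm W}^2$.

In case (S), let $H'$ be defined like $H$ with $\eps'$ in place of $\eps$, and put $\beta=\chi H'^2/4$. Keep the ratio, and let the new log hazard equal $\psi$ on $(-\infty,-H']$, equal $\psi+\beta$ on $[0,\infty)$, and be linear in between. The middle slope is $m+3\chi H'/4+o(H')$. It lies between $\psi'(0)=m$ and $\psi'(-H')=m+\chi H'+o(H')$, so the new baseline is in $\F$. Its optimal log age is
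\[
-\{1+o(1)\}\beta/m=-\{(1-\delta/2)^{4/5}+o(1)\}\rho_n .
\]
Taylor expansion gives $f(-x)=\beta\{P(x/H')/6+o(1)\}$ uniformly on $[0,H']$. Thus $\int_{-\infty}^0f^2p\sim2p^\star\beta^2H'/15=\eps'^2$. Also $n^{2/3}\beta^2=O(n^{2/3}\eps^{8/5})=o(n\eps^2)$. This proves \eqref{eq:budget}.

In case (S), $f$ is uniformly small. In case (W), $|f_i(z)|\le K\eps(1+|z|)$ and $p$ has exponentially decaying tails. Hence \eqref{eq:budget} remains true with $2(g_i-f_i)$ or $g_i^2$ in place of $f_i^2$. By \eqref{eq:moments}, $-\log\mathcal L_n$ is the sum of a predictable term that is at most $\{(1-\delta/2)^2+o(1)\}\log(1/\gamma)$ and a martingale with variance $O(\log(1/\gamma))$. By Chebyshev's inequality, $\mathcal L_n\ge\gamma^{1-\delta/2}$ with probability tending to one. Then \eqref{eq:safe} gives $\Pr(\mathcal A_n)\le\gamma^{\delta/2}+o(1)$. The last event in \eqref{eq:incl} has probability at most $\gamma$, and part~2 follows.

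\subsection{The upper bound}

Fix a large integer $J_0$. We let $n\to\infty$ first, with constants allowed to depend on $J_0$. Choose $N=2^k$ and $J\in[J_0,2J_0)$ with $JN\le n-1<(J+1)N$.

By Theorem~\ref{thm:upper} and \eqref{eq:local}, the following hold with probability tending to one. We have $\tau_n=L_n$, and $\zeta_i\ge-O(\rho_n)$ for $N<i\le n$. Every $t\in\T_{n-1}$ has $t_n\ge-O(\rho_n)$ and $\max_{i\le n}|t_i-t_n|=O(\eps)$. It suffices to bound $s=-t_n$ over those $t\in\T_{n-1}$ with $s\ge0$. All estimates below are uniform over these schedules.

Choose a power of two $w$ in $(J_0^{-1/2}/2,J_0^{-1/2}]$ in case (W), and in $[H/J_0,2H/J_0)$ in case (S). Then $\rho_n=o(w)$ and $\eps^{2/3}=o(w)$. For large $n$, the check (C3) with indices $(k,J,w)$ is therefore not automatic. Let $\bar t_l$ be the mean of $t_i$ over $I_{k,l}$, and define
\[
A_{lj}=\int_{E_j}\lambda(z+\bar t_l)\,dz,\qquad A_j=\int_{E_j}\lambda,\qquad
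\pi_j=\frac{S(-(j+1)w)\,A_j^2}{e^{A_j}-1}.
\]
Since $A_j\le\kappa w$, the ratio $\pi_j/\Pr(Z_1\in E_j)$ tends to one as $w\to0$, uniformly in $j$.

On $I_{k,l}$ we can write $t_i=\bar t_l-vx_i$, with $v=O(\eps)$, $|x_i|\le1/2$ and $\sum_ix_i=0$. As $p$ is locally Lipschitz, the mean of $G(y-vx_i)$ is $G(y)+O(\eps^2)$. Apply Lemma~\ref{lem:emp} to each group with $u=\{\log(1/\gamma)\}^{1/2}$ and $x=(J+2)w$, and note that $R(0,0)=O_p(n^{-1/2})=o_p(\eps)$. With probability tending to one,
\[
n_{lj}=N\{S(\bar t_l-(j+1)w)+o(\eps)\},\qquad \hat p_{lj}=1-e^{-A_{lj}}+o(\eps\sqrt w).
\]

The right side of \eqref{eq:dev} is $\{J/(J-1)+o(1)\}n\eps^2/2$. As in Lemma~\ref{lem:block}, this implies that $\xi_{lj}=\log(\tilde A_j/A_{lj})$ is $O(\eps/\sqrt w)=o(1)$. A second-order expansion shows that the $(l,j)$ term of \eqref{eq:dev} is $\frac12N\{\pi_j\xi_{lj}^2+o(\eps^2)\}$. Consequently
\[
\sum_{l,j}\frac{N\pi_j}n\,\xi_{lj}^2\le\Bigl\{\frac J{J-1}+o(1)\Bigr\}\eps^2 .
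\]
Let $q_{lj}$ be weights whose sums $q_j=\sum_lq_{lj}$ satisfy the hypotheses of Lemma~\ref{lem:weibull} with $\sigma=m$. That lemma and the Cauchy--Schwarz inequality yield
\begin{equation}\label{eq:cs}
\sum_{l,j}q_{lj}\log\frac{A_j^m}{A_{lj}}\le\sum_{l,j}q_{lj}\xi_{lj}
\le\eps\Bigl\{\frac J{J-1}+o(1)\Bigr\}^{1/2}\Bigl(\sum_{l,j}\frac{n\,q_{lj}^2}{N\pi_j}\Bigr)^{1/2}.
\end{equation}

\emph{Case (W).} Here $\log(A_j^m/A_{lj})=-m\bar t_l$. Let $u_l$ be the mean of $i/n$ over $I_{k,l}$, and let $\Pi_J$ put mass $N\pi_j/n$ at $(\bar x_j,u_l)$. Let $Q_J$ be the affine function with $\int Q_Jf\,d\Pi_J=f(0,1)$ for all affine $f$, and take $q_{lj}=Q_J(\bar x_j,u_l)N\pi_j/n$.

Then $\sum_jq_j=1$ and $\sum_jq_j\bar x_j=0$. Also, $q_j/\pi_j$ is affine in $\bar x_j>0$, so it changes sign exactly once, at some $x^\circ>0$. The change is from positive to negative, because $\sum_jq_j(\bar x_j-x^\circ)=-x^\circ<0$. Thus \eqref{eq:cs} applies. Its left side is $-mt_n=ms$, since $t$ is affine, and the last sum in it is $Q_J(0,1)$.

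As $J_0\to\infty$, the moments of $\Pi_J$ of order at most two converge to those of $\Pi$, uniformly over large $n$. Hence $Q_J(0,1)\to\sigma_{\mathrm W}^2$. For $J_0$ large, and then $n$ large, we obtain $s\le(1+\delta)\rho_n$.

\emph{Case (S).} Here $s=O(H^2)$ and $\bar t_l=-s+o(H^2)$. Taylor expansion gives
\[
\log(A_j^m/A_{lj})=ms+\chi\tilde x_j^2/2+o(H^2)\qquad\text{for some }\tilde x_j\in[jw,(j+1)w].
\]
Take $q_{lj}=q_j/(J-1)$, where
\[
q_j=\frac wH\Bigl(1-\frac{\bar x_j}H\Bigr)_+\Bigl(\alpha_0-\alpha_1\frac{\bar x_j}H\Bigr)
\]
and $(\alpha_0,\alpha_1)$ solves $\sum_jq_j=1$ and $\sum_jq_j\bar x_j=0$. These are Riemann sums with mesh $w/H<2/J_0$, so $(\alpha_0,\alpha_1)\to(6,12)$ as $J_0\to\infty$. For large $J_0$ the weights have the required signs. By \eqref{eq:kernel} and \eqref{eq:cs}, for $J_0$ large and then $n$ large,
\[
ms\le(1+\delta)\Bigl\{\frac{\chi H^2}{20}+\eps\Bigl(\frac{24}{5p^\star H}\Bigr)^{1/2}\Bigr\}=(1+\delta)\frac{\chi H^2}4=(1+\delta)m\rho_n .
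\]

In both cases $d_n\le(1+\delta)\rho_n$ with probability tending to one. By Theorem~\ref{thm:upper}, the proposed policy also has $\tau_n<\infty$ and $V_n=O(n^{1/2})$ with probability tending to one. Part~2 then supplies the matching lower bound, and part~1 follows. \qed

\section{Proof of Theorem~\ref{thm:regret}}\label{S:regret}

Compute $\rho_i$ with $\gamma=1/n$, and put $r_i=mS^\star\rho_i^2/2$ and $n_1=\lceil(\Reg_n^\star)^2\rceil$. Direct summation gives
\[
\sum_{i=n_1}^nr_i\sim\Reg_n^\star,\qquad\sum_{i<n_1}r_i=o(\Reg_n^\star).
\]
Since $n_1\ge c(\log n)^4$, the pair $(i,1/n)$ satisfies the conditions of Theorem~\ref{thm:exact} along every sequence with $n_1\le i\le n$. Its conclusions therefore hold uniformly over this range. By \eqref{eq:excess}, the excess cost is increasing in $d_i\ge0$ and is asymptotic to $mS^\star d_i^2/2$ as $d_i\to0$.

For part~1, work on the event $\mathcal E\cap\mathcal E'$ of Section~\ref{S:upper}, which has probability at least $1-1/n$. Every $e_i$ is bounded, by part~2 of Theorem~\ref{thm:valid}, and $e_i\le Kr_i$ for $K\log n\le i\le n$. The cycles before $n_1$ thus contribute $o(\Reg_n^\star)$. For $n_1\le i\le n$, the ratios $e_i/r_i$ are bounded and tend to one in probability, uniformly in $i$. So the expectation of $\sum_{i=n_1}^n|e_i-r_i|$ over this event is $o(\Reg_n^\star)$, and Markov's inequality proves part~1.

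For part~2, if $V_n>n_1^{2/3}$, the trial cycles alone cost at least $c(\Reg_n^\star)^{4/3}$, which exceeds $\Reg_n^\star$ for large $n$. Otherwise, $V_i\le i^{2/3}$ for all $n_1\le i\le n$. Call a cycle in this range exceptional if $V_i\le i^{2/3}$, $\tau_i<\infty$ and $d_i<(1-\delta')\rho_i$. By Theorem~\ref{thm:exact} and Markov's inequality, the sum of $r_i$ over the exceptional cycles is $o_p(\Reg_n^\star)$. Each remaining cycle is a trial cycle or has $d_i\ge(1-\delta')\rho_i$, so it costs at least $\{(1-\delta')^2-o(1)\}r_i$. Taking $\delta'$ small proves part~2. \qed

\section{Proof of Theorem~\ref{thm:ifr}}\label{S:ifr}

In our normalization $\tau_i^\star=1$. For $\delta>0$, let $F_\delta$ have hazard $h_1(x)$ for $x<e^{-\delta}$ and $\max\{h_1(x),\kappa e^\delta\}$ for $x\ge e^{-\delta}$. This hazard is nondecreasing, and its optimal age is $e^{-\delta}$. Since $h_1\ge\kappa$ on $[1,\infty)$, the densities converge almost everywhere to that of $F$ as $\delta\to0$. By Scheff\'e's lemma, the total variation distance $\eta_\delta$ between $F_\delta$ and $F$ tends to zero.

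Let $\mathcal A$ be the event that the policy at some point proposes a finite age above $e^{-\delta}$, and has used at most $\bar V$ trial cycles when it first does so. Until that proposal, every cycle other than a trial cycle has the same observable law under $F$ and $F_\delta$. Couple those cycles exactly, and couple the first $\bar V$ trial cycles maximally. Then
\[
\Pr\nolimits_F(\mathcal A)\le\Pr\nolimits_{F_\delta}(\mathcal A)+\bar V\eta_\delta\le\gamma+\bar V\eta_\delta .
\]
For every $\delta$, the event $\{V_\infty\le\bar V,\ \liminf_nd_n\le0\}$ is contained in $\mathcal A$. Let $\delta\to0$ and then $\bar V\to\infty$. \qed

\end{document}
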